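# Iterated Empirical Risk Minimization Needs Linearly Many Stages to Beat Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by repeating convex empirical risk minimization (ERM) on one dataset, when each loss is chosen after seeing the earlier predictions. The data are Gaussian or a Gaussian mixture, and the sample size is proportional to the dimension $d$. We prove that no procedure with at most $cd$ stages passes a barrier in the state evolution of Bayes-optimal approximate message passing (AMP). The losses are arbitrary convex functions, with no assumption of smoothness, separability or conditioning. The minimizers are exact, and the feedback between stages is only assumed measurable. The order $d$ is optimal: on an explicit classification task, $cd$ stages leave the test error near $1/2$, while $d$ stages make it small. The proof shows that after $T$ stages the unexplored part of the data is still within $O(\sqrt T)$, in operator norm, of a fresh Gaussian matrix.

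## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ hold $n\asymp d$ samples with labels $y$. We examine a learner that solves $T$ convex problems in turn on this one dataset,

$$
\hat w_t=\operatorname*{arg\,min}_{w\in\mathbb R^d}\ \mathcal L_t(Xw)+\frac{\lambda_t}{2}|w-a_t|^2,\qquad t=1,\dots,T. \tag{1}
$$

It designs each problem after seeing the earlier estimators and their predictions. Cui and Lu (2026) computed the exact test error for $T=2$ and smooth separable losses. They found that a second stage can lower the error even when all labels are known, and they expect their analysis to extend to more stages. Many algorithms run (1) for much longer:

- Newton and proximal point methods solve one such problem per iteration.
- Boosting and iterative reweighting refit after each change of the sample weights.
- Data pruning and active learning refit after each change of the training set.

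A natural benchmark is Bayes-AMP. It is optimal among first-order methods with a *constant* number of Lipschitz iterations (Celentano, Montanari and Wu, 2020; Montanari and Wu, 2022). We ask how many stages of (1) are needed to beat it.

Replacing each ERM by gradient descent does not answer this. A single ill-conditioned least-squares problem can require $\tilde\Omega(d)$ matrix–vector products (Braverman et al., 2020). Moreover, with discontinuous feedback, any error in $\hat w_t$ can change all later problems. The state evolution of Celentano et al. (2025) describes a given sequence of smooth, strongly convex updates, but does not bound all procedures over linearly many stages.

Our **main technical contribution** is such a bound. The proof determines the form of the conditional law of $X$ after many exact minimizations. An entropy argument then shows that the learner's overlap with the signal avoids a window around each barrier of state evolution. Finally, convexity prevents any one stage from jumping over this window. No approximation is carried from one stage to the next.

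**Instantiation for classification —** When a barrier lies below the statistically achievable accuracy, the bound determines the order of the number of stages required. Our **main findings** are:

- **A ceiling for iteration.** No pruning rule, reweighting scheme or higher-order method of the form (1) passes an AMP barrier in $cd$ stages.
- **A tight stage complexity.** On a noiseless binary task, $\Theta(d)$ stages are necessary and sufficient to beat random guessing.
- **A small cost of data reuse.** Beyond $O(T)$ explored directions, $T$ stages distort the conditional law of the data by only $O(\sqrt T)$ in operator norm.

Section 2 states the lower bound and Section 3 applies it. The proofs are in Appendices A–F.

## 2 A high-dimensional lower bound for iterated ERMs

### 2.1 Setting

**Data distribution —** Fix $k\ge1$ and a pair $(Y,Z)\in\mathbb R\times\mathbb R^k$ with law $\mathsf P$. Let $B\in\mathbb R^{d\times k}$ be a uniformly random matrix with orthonormal columns. Draw independent pairs $(y_i,z_i)\sim\mathsf P$ and vectors $\tilde x_i\sim\mathcal N(0,I_d)$, and set

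$$x_i=Bz_i+(I-BB^\top)\tilde x_i .$$

Write $\gamma$ for the standard Gaussian measure on any Euclidean space. We assume that $\mathsf P$ has a density $L$ with respect to $\mathsf P_Y\otimes\gamma$, and that for some finite constants $C_y$,

$$
\mathcal I:=\mathbb E\log L(Y,Z)<\infty,\qquad L(y,z)\le C_y e^{C_y|z|}. \tag{2}
$$

This includes the Gaussian mixture model of Cui and Lu whenever the observed label takes finitely many values. There, $B$ spans the teacher vector and the centroids. It also includes regression with a square-integrable link and additive Gaussian noise. We let $n/d\to\alpha\in(0,\infty)$.

**Iterated ERMs —** The *history* before stage $t$ consists of $y$, an independent random seed, and the pairs $(\hat w_s,X\hat w_s)$ for $s<t$. An *iterated ERM* chooses, as measurable functions of the history, a convex $\mathcal L_t:\mathbb R^n\to\mathbb R$, a number $\lambda_t>0$ and a vector $a_t\in\mathbb R^d$. It then receives the solution of (1) and its predictions. It may know $\mathsf P$, and its computation between stages is unlimited.

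The output is any predictor $x\mapsto\hat y(x)$ computed from the final history. For a bounded test loss $\ell$, set $\mathcal E_{\rm gen}=\mathbb E\,\ell(\hat y(x),y)$. The average is over $B$, the training data and a fresh sample.

### 2.2 The barrier in high dimensions

For a $k\times k$ matrix $S\succeq0$ and an independent $N\sim\mathcal N(0,I_k)$, define

$$
h_S=SZ+S^{1/2}N,\qquad g_S=\mathbb E[(I+S)Z-h_S\mid Y,h_S],
$$
$$
J(S)=\mathbb E\,g_Sg_S^\top,\qquad \mathcal E(S)=\inf_f\mathbb E\,\ell(f(h_S),Y).
$$

The state evolution of Bayes-AMP is $S_{t+1}=\alpha J(S_t)$, with $S_0=0$. We call $\bar S$ a **barrier** if $\alpha J(\bar S)\prec\bar S$.

**Theorem 2.1.** *Let $\bar S$ be a barrier and put $\bar R=\bar S(I+\bar S)^{-1}$. There is $c=c(\mathsf P,\alpha,\bar S)>0$ such that the following hold as $d\to\infty$, uniformly over iterated ERMs with $T\le cd$ stages.*

*(a) With probability tending to one, the orthogonal projection $\Pi$ onto $\operatorname{span}(\hat w_1,\dots,\hat w_T)$ satisfies $B^\top\Pi B\preceq\bar R$.*

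*(b) $\mathcal E_{\rm gen}\ge\mathcal E(\bar S)-o(1)$.*

The error bound holds on average over $B$, and hence for the worst $B$. It holds for every fixed $B$ when the procedure is rotation equivariant, as those of Cui and Lu are.

The bound typically matches AMP. The map $J$ is monotone (Lemma A.1), so $S_t$ increases. Suppose that its limit $S_\star(\alpha)$ is finite and positive definite on an open interval of values of $\alpha$. For $\alpha'>\alpha$, the fixed point $S_\star(\alpha')$ is a barrier at $\alpha$. Being monotone, $S_\star$ is continuous outside a countable set. At each continuity point, Theorem 2.1 therefore gives

$$\mathcal E_{\rm gen}\ge\mathcal E(S_\star(\alpha))-\varepsilon\qquad\text{for }T\le c(\varepsilon)d\text{ and large }d.$$

Conversely, for Gaussian $Z$ and Lipschitz denoisers, Bayes-AMP attains $\mathcal E(S_t)$ in $t$ iterations (Rangan, 2011; Javanmard and Montanari, 2013). In that case, a constant number of stages comes arbitrarily close to the best error attainable in $o(d)$ stages. Our proofs do not use this converse.

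### 2.3 Special cases

The two-stage problem of Cui and Lu, with losses that see the observed label, has $\mathcal L_2(u)=n^{-1}\sum_i\ell_2(u_i,\langle\hat w_1,x_i\rangle,y_i)$. Theorem 2.1 also allows hinge losses, hard selection thresholds and arbitrarily small regularization. Active learning is included, since the procedure may ignore labels. Quadratic losses give Newton steps, and $a_t=\hat w_{t-1}$ gives proximal steps. A linear loss returns $a_t-X^\top g/\lambda_t$, so first-order methods, including AMP, are special cases.

## 3 Applications to classification

### 3.1 Setting

Take $x\sim\mathcal N(0,I_d)$, a uniformly random unit vector $\beta$, and the noiseless label

$$
y=\operatorname{sign}\big(z(z^2-2\log2)\big),\qquad z=\langle\beta,x\rangle. \tag{3}
$$

This is the reversed-wedge perceptron of statistical physics (Bex, Serneels and Van den Broeck, 1995). The test loss is misclassification.

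### 3.2 Related works on lower bounds

**Convex estimators —** Celentano and Montanari (2022) show that a single convex penalized least-squares estimator cannot beat Bayes-AMP. Tan, Yang and Rush (2026) prove an analogue for rotationally invariant designs. These works, like the first-order bounds cited above, allow structured priors on the signal. We take a uniform prior and allow linearly many adaptive problems.

**Other models of computation —** Simchowitz, El Alaoui and Recht (2018) and Braverman et al. (2020) bound adaptive matrix–vector algorithms for linear algebra. There, each queried direction is known before the answer arrives. In (1), the revealed direction itself depends on the unseen data. Fu, Jones, Sohn and Wein (2026) establish optimality of AMP among polynomials of degree $o(n)$. Damian et al. (2024) give statistical-query and low-degree bounds for links such as (3). Neither model contains exact convex minimization with measurable feedback.

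### 3.3 The number of stages

**Theorem 3.1.** *Consider the task (3).*

*(a) For all $\alpha,\varepsilon>0$, there is $c>0$ such that, for large $d$, every iterated ERM with at most $cd$ stages has $\mathcal E_{\rm gen}\ge\frac12-\varepsilon$.*

*(b) For $\alpha\ge2$, some iterated ERM with $d$ stages has $\mathcal E_{\rm gen}\le C(\log\alpha)/\alpha+o(1)$, where $C$ is universal.*

The procedure in (b) uses its stages to read $X$ and then searches exhaustively. It shows that the order $d$ in Theorem 2.1 cannot be increased.

## 4 Conclusions

Repeating a convex ERM cannot pass an AMP barrier until the number of stages is of the order needed to read the whole dataset. Irregular losses, poor conditioning and discontinuous selection do not change this. The constant $c$ comes from a compactness argument and is not explicit. It remains open to find the optimal error as a function of $T/d$, and to treat sparse signals with coordinatewise penalties.

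## A Notations and assumptions

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $[w]=w/|w|$. For a subspace $W$, the projections are $\Pi_W$ and $\Pi_W^\perp$. The group $\mathcal O_W$ consists of the orthogonal maps fixing $W$ pointwise. Rescaling the losses, we take $\lambda_t=1$.

Let $\mathbb P$ be the law of Section 2.1. Under the *null law* $\mathbb P_0$, the variables $B,y,X$ are independent, $B$ and $y$ keep their laws, and $X$ is standard Gaussian. Then

$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_iL(y_i,B^\top x_i).$$

By the law of large numbers and the usual bound on Gaussian operator norms, there is an event $\Omega$, determined by $(X,y,B)$, with $\mathbb P(\Omega)\to1$, on which:

- $\|X\|\le K\sqrt d$ for a constant $K$;
- $\log(d\mathbb P/d\mathbb P_0)\le n\mathcal I+o(n)$;
- the empirical law of $(y_i,B^\top x_i)$ is within $o(1)$ of $\mathsf P$ in bounded Lipschitz distance.

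We use the chain rule, joint convexity and weak lower semicontinuity of relative entropy. We also use the Donsker–Varadhan formula: $\mathrm{KL}(\nu\|\mu)$ is the supremum of $\int\varphi\,d\nu$ over bounded Lipschitz $\varphi$ with $\int e^\varphi d\mu=1$. On $\mathbb R^k$ it implies $\int|x|^2d\nu\le4\,\mathrm{KL}(\nu\|\gamma)+2k$.

**Lemma A.1.** *If $S\preceq S'$, then $J(S)\preceq J(S')$ and $\mathcal E(S)\ge\mathcal E(S')$. With $D(S)=\mathbb E\operatorname{Cov}(Z\mid Y,h_S)$,*

$$J(S)=\mathbb EZZ^\top+S-(I+S)D(S)(I+S). \tag{4}$$

*Proof.* Since $(I+S)Z-h_S=Z-S^{1/2}N$, identity (4) is the law of total covariance. Next write $h_{S'}=h_S+h'$, where $h'=(S'-S)Z+(S'-S)^{1/2}N'$ and $N'$ is an independent standard Gaussian. The sum $h_{S'}$ is a sufficient statistic of $(h_S,h')$ for $(Y,Z)$. This gives the inequality for $\mathcal E$. It also gives $\mathbb E[g_{S'}\mid Y,h_S]=g_S$, and Jensen's inequality finishes the proof. ∎

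## B Distribution of the data after many stages

We follow the conditioning method of Bolthausen (2014), which Celentano et al. (2025) apply to optimization updates. We keep track of the Jacobian of the optimality equations, as in Kac–Rice computations (Maillard et al., 2020; Asgari et al., 2025). Throughout, $t+k+1<\min(n,d)/2$.

**Definition B.1.** A *state of order $t$* is a tuple $\sigma=(W,G,\hat X,\Delta)$ with the following properties.

- $W\subset\mathbb R^d$ and $G\subset\mathbb R^n$ are subspaces of dimension at most $t$, and $\hat X=\hat X\Pi_W$.
- $\Delta$ is a polynomial probability density with respect to $\gamma$ on $\mathbb M=\{M:M=\Pi_G^\perp M\Pi_W^\perp\}$.
- $\Delta$ has degree at most $2t$ on every line whose direction has rank one.
- $\Delta(MO)=\Delta(M)$ for all $O\in\mathcal O_W$.

Let $\mu_\sigma$ be the law of $\hat X+M$ when $M\sim\Delta\gamma$. A *record of order $t$* is a random element $\mathcal T$ of a Polish space, generated from $(X,y)$ and independent randomness, that determines $y$ and a state $\sigma$ of order $t$ such that

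$$\operatorname{Law}_{\mathbb P_0}(X\mid\mathcal T)=\mu_\sigma .$$

Thus $\hat X=X\Pi_W$ is known, and $M=X\Pi_W^\perp$ is the unexplored block. The labels and the seed form a record of order zero.

Given $\mathcal T$ and $O\in\mathcal O_W$, the map $(X,B)\mapsto(XO^\top,OB)$ preserves the null law. It also preserves $XB$, and hence the likelihood ratio. Therefore:

$$\text{under }\mathbb P,\text{ the law of }B\text{ given }\mathcal T\text{ is }\mathcal O_W\text{-invariant.}\tag{5}$$

**Lemma B.2.** *Each operation below, chosen measurably from a record of order $t$, gives a record of order $t+1$ with $W'=W+\mathbb Rw$.*

- *A probe chooses $w\in W^\perp$ and appends $Mw$.*
- *A fit chooses a convex $C^2$ function $f:W^\perp\times G^\perp\to\mathbb R$, invariant under $\mathcal O_W$ in its first argument. It appends $(w,Mw)$, where $w$ minimizes $f(w,Mw)+\frac12|w|^2$.*

*Proof.* A probe restricts $\Delta$ to an affine subspace, which preserves the required properties.

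For a fit, put $F(w,u)=f(w,u)+\frac12|w|^2$. If $\nabla_uf(0,0)=0$, then $w=0$ and nothing changes. Otherwise $w\ne0$ on the open set of full measure where $M^\top\nabla_uf(0,0)\neq0$.

Write $(q,g)=\nabla F(w,u)$ and $H=\nabla^2F(w,u)$. By invariance and convexity, $q$ is a positive multiple of $w$. By strong convexity, $(w,u)$ is the output if and only if

$$Mw=u,\qquad M^\top g=-q. \tag{6}$$

The output therefore lies in

$$\Sigma=\{(w,u):w\ne0,\ \langle q,w\rangle+\langle g,u\rangle=0\},$$

where $g\ne0$. For each point of $\Sigma$, the solutions of (6) form the whole affine space $uw^\top/|w|^2+\mathbb M'$. Here $\mathbb M'$ is built from $W'=W+\mathbb Rw$ and $G'=G+\mathbb Rg$.

Differentiating (6) gives

$$
\mathsf K_M\binom{\dot w}{\dot u}=\binom{-\dot M^\top g}{\dot Mw},\qquad
\mathsf K_M=\begin{pmatrix}(I\;\;M^\top)H\\(-M\;\;I)\end{pmatrix}.
$$

We have $\det\mathsf K_M=\det\big((I\;\;M^\top)H\binom IM\big)\ge1$. Hence $M\mapsto(w,u)$ is $C^1$. The right side above is a linear function of $\dot M$ that depends only on $(w,u)$, and its range is the hyperplane $(w,g)^\perp$. On this hyperplane, $\mathsf K_M^{-1}$ multiplies volumes by

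$$\frac{|\mathsf K_M^\top(w,g)|}{|(w,g)|\,\det\mathsf K_M}.$$

By (6), $\mathsf K_M^\top(w,g)=H(w,u)+(q,g)$, where $H(w,u)$ is the matrix $H$ applied to the vector $(w,u)$. This vector depends only on $(w,u)$. It is nonzero, and it is the gradient of the function defining $\Sigma$, so $\Sigma$ is a $C^1$ hypersurface.

On each fiber, the Jacobian of $M\mapsto(w,u)$ is thus a constant multiple of $1/\det\mathsf K_M$. The coarea formula gives the conditional density

$$\Delta'(M')\propto\Delta(M)\det\mathsf K_M,\qquad M=uw^\top/|w|^2+M'.$$

The matrix $\mathsf K_M$ is affine in $M$, and a rank-one change of $M$ changes it by rank at most two. So the degree on rank-one lines increases by at most two. Finally, $H$ commutes with $\operatorname{diag}(O,I)$ for $O\in\mathcal O_{W'}$, which gives the invariance of $\Delta'$. ∎

**Lemma B.3 (Limits).** *Let $\mathcal T_j$ be records obtained from $\mathcal T$ by one fit, with states $\sigma_j$. Suppose that $\mathcal T_j$ determines a vector $w_j\in W_j$, and that $w_j\to w$ almost surely. Along a subsequence, $(\mathcal T,X,w_j,\sigma_j)$ converges in law under $\mathbb P_0$ to some $(\mathcal T,X,w,\sigma')$. Then $(\mathcal T,w,\sigma')$ is a record of order $t+1$, with*

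$$W'\supset W+\mathbb Rw,\qquad\dim W'\le\dim W+1.$$

*Proof.* Encode a state by its two projections, by $\hat X$, and by the coefficients of $\Delta(\Pi_G^\perp\,\cdot\,\Pi_W^\perp)$. This polynomial has bounded degree in each entry and $L^1(\gamma)$ norm one. For fixed $n,d,t$, its coefficients are therefore bounded. The set of states is closed and $\|\hat X_j\|\le\|X\|$, so the sequence is tight.

The map $\sigma\mapsto\mu_\sigma$ is weakly continuous. Thus, for bounded continuous $\phi$ and $\psi$, the identity

$$\mathbb E_0[\phi(X)\psi(\mathcal T,w_j,\sigma_j)]=\mathbb E_0[\mu_{\sigma_j}(\phi)\psi(\mathcal T,w_j,\sigma_j)]$$

passes to the limit. So do the inclusion and the dimension bound. We generate $\sigma'$ from its conditional law given $(\mathcal T,X)$. ∎

The next lemma uses the heat-flow transport of Kim and Milman (2012).

**Lemma B.4 (Gaussian coupling).** *For any state of order $t$, one can couple $M\sim\Delta\gamma$ with $M^\circ\sim\gamma$ on $\mathbb M$ so that*

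$$\|M-M^\circ\|\le\pi\sqrt t\quad\text{almost surely}.$$

*Proof.* Let $p\ge0$ be a univariate polynomial of degree at most $2t$. Gauss–Hermite quadrature with $t+1$ nodes is exact through degree $2t+1$. Its weights are positive and its nodes lie in $[-2\sqrt t,2\sqrt t]$. Hence

$$\Big|\int s\,p(s)\,d\gamma\Big|\le2\sqrt t\int p\,d\gamma. \tag{7}$$

For $0<\theta\le\pi/2$, let $\Delta_\theta(M)=\mathbb E\,\Delta(M\cos\theta+N\sin\theta)>0$, where $N\sim\gamma$. For a rank-one $E\in\mathbb M$ of norm one, Gaussian integration by parts gives

$$\partial_E\Delta_\theta(M)=\cot\theta\ \mathbb E\big[\langle N,E\rangle\,\Delta(M\cos\theta+N\sin\theta)\big].$$

Apply (7) to the coordinate $\langle N,E\rangle$ and take the supremum over $E$. This yields $\|\nabla\log\Delta_\theta\|\le2\sqrt t\cot\theta$ everywhere.

The measures $\Delta_\theta\gamma$ follow the Ornstein–Uhlenbeck flow at time $-\log\cos\theta$. They are therefore transported by the smooth velocity field $-\tan\theta\,\nabla\log\Delta_\theta$, which extends smoothly to $\theta=\pi/2$ and has operator norm at most $2\sqrt t$. Follow this field backward from $\theta=\pi/2$, where the law is $\gamma$. As $\theta\downarrow0$, each trajectory converges, after a displacement of at most $\pi\sqrt t$. The limit has law $\Delta\gamma$. ∎

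This construction is measurable in the state. We may thus generate $M^\circ$ from $(\mathcal T,X)$ so that, under $\mathbb P_0$, it is standard Gaussian on $\mathbb M$ given $(\mathcal T,B)$.

## C A forbidden window for the overlap

For a record, define

$$\Theta=\Pi_WB,\qquad R=\Theta^\top\Theta,\qquad\rho=\lambda_{\max}(R-\bar R).$$

**Proposition C.1.** *There is $c_0>0$ such that, for large $d$, every record of order at most $c_0d$ satisfies $\mathbb P(\Omega,\ |\rho|\le c_0)\le e^{-c_0d}$.*

*Proof.* Suppose not. Then, along a sequence of dimensions, there are records of order $t=o(d)$ with $\mathbb P(\Omega,|\rho|\le o(1))\ge e^{-o(d)}$. Cover the range of $R$ by polynomially many cells of diameter $1/d$ and pass to a subsequence. We obtain a fixed $R_*\succeq0$ with $\lambda_{\max}(R_*-\bar R)=0$, and events

$$\mathcal A=\Omega\cap\{\|R-R_*\|\le o(1)\},\qquad\mathbb P(\mathcal A)\ge e^{-o(d)}.$$

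Put $V=I-R_*\succ0$ and $S=V^{-1}-I\preceq\bar S$. We will prove that $S\preceq\alpha J(S)$. By Lemma A.1, this gives $S\preceq\alpha J(\bar S)\prec\bar S$. Hence $R_*\prec\bar R$, a contradiction.

Let $\mathbb Q=\mathbb P(\cdot\mid\mathcal A)$, so that $\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le n\mathcal I+o(n)$.

**Step 1: coordinates under the null law.** Let $j=\dim W$. Given $\mathcal T$, the matrix $\Theta\in W^k$ has density proportional to $\det(I-\Theta^\top\Theta)^{(d-j-k-1)/2}$ on $\{\|\Theta\|<1\}$ (Eaton, 1989, Chapter 7). Choose $\delta\to0$ with $t\log(1/\delta)=o(d)$. Operator-norm balls of radii $\delta$ and $1$ then have the same volume up to a factor $e^{o(d)}$. This is also the size of the normalizing constant. Consequently,

$$\mathbb P_0(\|R-R_*\|\le o(1)\mid\mathcal T)\le(\det V)^{d/2}e^{o(d)}, \tag{8}$$

and, uniformly over $\Theta_0\in W^k$ with $\|\Theta_0\|$ bounded away from $1$,

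$$\mathbb P_0(\|\Theta-\Theta_0\|\le\delta\mid\mathcal T)\ge\det(I-\Theta_0^\top\Theta_0)^{d/2}e^{-o(d)}. \tag{9}$$

Let $\xi\in\mathbb R^{n\times k}$ be $M^\circ B(I-R)^{-1/2}$ plus an independent standard Gaussian element of $G^k$. Under $\mathbb P_0$, the matrix $\xi$ is standard Gaussian and independent of $(\mathcal T,\Theta)$. By Lemma B.4,

$$\big|XB-\hat X\Theta-\Pi_G^\perp\xi\,(I-R)^{1/2}\big|\le\pi\sqrt{kt}. \tag{10}$$

This bound holds almost surely, so it persists under any absolutely continuous change of measure.

**Step 2: the entropy of $\mathbb Q$.** Define

$$e=\mathbb E_{\mathbb Q}[\xi\mid\mathcal T,\Theta],\qquad\eta=\xi-e,\qquad m=\hat X\Theta+eV^{1/2}.$$

The columns of $e$ lie in $G^\perp$. By (10), each of $|e|$, $|m|$ and $|\Pi_G^\perp\xi|$ is $O(\sqrt d)$ under $\mathbb Q$, and $\mathbb E_{\mathbb Q}|XB-m-\eta V^{1/2}|^2=o(d)$.

For a uniformly random row $i$, the law of $(y_i,m_i,\eta_i)$ is therefore tight. Pass to a subsequence with limit $(Y,\mathsf m,\eta)$. The second moment bounds and the definition of $\Omega$ give

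$$\mathbb E[\eta\mid Y,\mathsf m]=0,\qquad Z:=\mathsf m+V^{1/2}\eta,\qquad(Y,Z)\sim\mathsf P.$$

Write $\mathcal K(\eta)=\mathbb E\,\mathrm{KL}(\operatorname{Law}(\eta\mid Y,\mathsf m)\|\gamma)$, and set

$$\Gamma=\mathrm{KL}(\mathbb Q_{\mathcal T}\|\mathbb P_{0,\mathcal T})+\tfrac12\mathbb E_{\mathbb Q}|e|^2.$$

Apply the chain rule to $\mathcal T$, $\Theta$ and $\xi$, in that order. By (8), the second term is at least $-\frac d2\log\det V-o(d)$. In the third term, the mean of $\xi$ contributes $\frac12\mathbb E_{\mathbb Q}|e|^2$. The centered part contributes at least the sum of the relative entropies of its rows. Convexity and lower semicontinuity then give $\mathcal K(\eta)<\infty$ and

$$\frac\Gamma n\le\mathcal I-\mathcal K(\eta)+\frac1{2\alpha}\log\det V+o(1). \tag{11}$$

**Step 3: a competing law for the same record.** Fix a symmetric matrix $A$ with $0\prec A\preceq I$, and put $V_A=I-AR_*A$. Fix a bounded Lipschitz $\varphi$ with $\int e^\varphi\,d(\mathsf P_Y\otimes\gamma)=1$. Define

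$$b(y,m)=\sup_{\nu\text{ centered}}\Big\{\int\varphi(y,Am+V_A^{1/2}x)\,\nu(dx)-\mathrm{KL}(\nu\|\gamma)\Big\}.$$

This function is bounded and Lipschitz. Choose $\nu_{y,m}$ within $1/n$ of the supremum, piecewise constant in $(y,m)$. These laws have uniformly bounded relative entropies, and hence uniformly bounded second moments.

Draw $(\mathcal T,\Theta)$ from $\mathbb Q$. Given this pair, independently:

- draw $\Theta'$ from its null law given $\mathcal T$, conditioned on $\|\Theta'-\Theta A\|\le\delta$;
- draw independent rows $\eta_i'\sim\nu_{y_i,m_i}$.

Set $e'=eV^{1/2}AV_A^{-1/2}$ and $\xi'=e'+\eta'$. Since $AVA\preceq V_A$, we have $|e'|\le|e|$.

Let $\mathbb Q'$ give $(\mathcal T,\Theta,\xi)$ the law of $(\mathcal T,\Theta',\xi')$. All other variables keep their null conditional law given this triple. The chain rule, convexity and (9) give

$$\mathrm{KL}(\mathbb Q'\|\mathbb P_0)\le\Gamma-\frac d2\log\det V_A+\sum_i\mathbb E_{\mathbb Q}\mathrm{KL}(\nu_{y_i,m_i}\|\gamma)+o(d).$$

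We have $\Pi_Ge'=0$ and $\|\hat X\|\le K\sqrt d$. Also $\mathbb E|\Pi_G\eta'|^2=O(t)$, because the rows of $\eta'$ are conditionally independent and centered. So (10) shows that, under $\mathbb Q'$,

$$XB=mA+\eta'V_A^{1/2}+o(\sqrt d)\quad\text{in }L^2.$$

Under $\mathbb P_0$, the pairs $(y_i,B^\top x_i)$ are i.i.d. with law $\mathsf P_Y\otimes\gamma$. The Donsker–Varadhan formula therefore gives $\mathbb E_{\mathbb Q'}\sum_i\varphi(y_i,B^\top x_i)\le\mathrm{KL}(\mathbb Q'\|\mathbb P_0)$. Combining these estimates,

$$\mathbb E\,b(Y,\mathsf m)+\frac1{2\alpha}\log\det V_A\le\frac\Gamma n+o(1). \tag{12}$$

**Step 4: an inequality in dimension $k$.** Now let $\eta'\in\mathbb R^k$ be any random vector with $\mathbb E[\eta'\mid Y,\mathsf m]=0$ and $\mathcal K(\eta')<\infty$. Put $Z'=A\mathsf m+V_A^{1/2}\eta'$. Then $\mathbb E\,b\ge\mathbb E\varphi(Y,Z')-\mathcal K(\eta')$. Combine (11) and (12), and take the supremum over $\varphi$. We obtain

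$$\mathcal F(A,Z')\le\mathcal F(I,Z), \tag{13}$$

where

$$
\begin{aligned}
\mathcal F(A,Z')&=\mathrm{KL}\big(\operatorname{Law}(Y,Z')\,\|\,\mathsf P_Y\otimes\gamma\big)-\mathcal K(\eta')+\frac1{2\alpha}\log\det V_A\\
&=\frac12\Big(\frac1\alpha-1\Big)\log\det V_A-\mathrm I(Z';\mathsf m\mid Y)+\frac12\mathbb E|Z'|^2-\frac12\mathbb E|\eta'|^2 .
\end{aligned}
$$

Here $\mathrm I$ is mutual information. For the second line, evaluate $\mathbb E\,\mathrm{KL}(\operatorname{Law}(Z'\mid Y,\mathsf m)\|\gamma)$ in two ways: by the chain rule, and by changing the reference measure to $\mathcal N(A\mathsf m,V_A)$. All terms are finite. The functional $\mathcal F$ is a form of the free energy of Thouless, Anderson and Palmer (1977).

**Step 5: identification of a Gaussian channel.** Take $A=I$. By (13), the variable $Z$ minimizes

$$\mathrm I(Z';\mathsf m\mid Y)+\tfrac12\mathbb E\,Z'^\top SZ'$$

among the competitors of Step 4. Let $\mathsf P_y$ be the law of $Z$ given $Y=y$, and let $\kappa_{y,m}$ be its law given $(Y,\mathsf m)=(y,m)$. Almost surely $\kappa_{y,m}\ll\mathsf P_y\ll\gamma$. Its mean $m$ thus lies in the interior of the convex hull of the support of $\mathsf P_y$.

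By (2), the exponential family

$$\pi_{y,h}(dz)=e^{\langle h,z\rangle-z^\top Sz/2-\Lambda_y(h)}\,\mathsf P_y(dz)$$

is defined for all $h\in\mathbb R^k$, and $\mathrm{KL}(\pi_{y,h}\|\gamma)<\infty$. Its mean map is a homeomorphism onto that interior (Brown, 1986, Theorem 3.6). Let $h=h(y,m)$ be the parameter with mean $m$.

Put $\mathcal G_y(\kappa)=\mathrm{KL}(\kappa\|\mathsf P_y)+\frac12\int z^\top Sz\,d\kappa$. For a competitor with conditional law $\kappa'$, the minimized quantity is at most $\mathbb E\,\mathcal G_Y(\kappa')$. For $Z$ itself there is equality. Moreover,

$$\mathcal G_y(\kappa_{y,m})=\mathcal G_y(\pi_{y,h})+\mathrm{KL}(\kappa_{y,m}\|\pi_{y,h}).$$

Replace $\kappa_{y,m}$ by $\pi_{y,h}$ on the set where $\mathrm{KL}(\pi_{y,h}\|\gamma)\le C$. This gives a valid competitor, so the two laws agree almost surely on that set. Letting $C\to\infty$, they agree almost surely.

Averaging over $\mathsf m$ must return $\mathsf P_y$. Hence

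$$\mathbb E\big[e^{\langle h,z\rangle-\Lambda_y(h)}\mid Y=y\big]=e^{z^\top Sz/2}\qquad\text{for }\mathsf P_y\text{-almost every }z.$$

The left side is a Laplace transform, analytic in the interior of its convex domain. The identity holds on a set of positive Lebesgue measure, and so throughout that nonempty interior. By uniqueness of Laplace transforms, $e^{-\Lambda_y(h)}\operatorname{Law}(dh\mid y)=\mathcal N(0,S)(dh)$. It follows that $h\sim\mathcal N(SZ,S)$ given $(Y,Z)$. Since $(Y,h)$ and $(Y,\mathsf m)$ determine each other,

$$\mathbb E(Z-\mathsf m)(Z-\mathsf m)^\top=D(S).$$

**Step 6: rescaling.** Take $Z'=AZ$, which leaves the mutual information unchanged. Up to a constant,

$$2\mathcal F(A,AZ)=\Big(\frac1\alpha-1\Big)\log\det(I-A^2R_*)+\operatorname{tr}(A^2\,\mathbb EZZ^\top)-\operatorname{tr}\big(D(S)(A^{-2}-R_*)^{-1}\big).$$

Set $A^2=I-\varepsilon vv^\top$. By (13), the derivative at $\varepsilon=0$ is nonpositive for every $v$. Thus

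$$\Big(\frac1\alpha-1\Big)S-\mathbb EZZ^\top+(I+S)D(S)(I+S)\preceq0.$$

By (4), this is $S\preceq\alpha J(S)$, as required. ∎

## D One stage cannot jump the window

**Proposition D.1.** *There is $c_1\in(0,c_0)$ with the following property for large $d$. Let $\mathcal T$ have order at most $c_1d$. Let $\mathcal T'$ come from a probe, or from a fit with $f=f(u)$. Then*

$$\mathbb P(\Omega,\ \rho<0<\rho')\le e^{-d^{1/3}}.$$

*Proof.* Call an event *negligible* if its intersection with $\Omega$ has probability $O(e^{-d^{2/5}})$. We discard polynomially many such events. In particular, Proposition C.1 lets us assume that $|\rho|>c_0$.

For a unit vector $v\in W^\perp$, put

$$\rho(v)=\lambda_{\max}(R+B^\top vv^\top B-\bar R).$$

This function is $2$-Lipschitz, and $\rho'=\rho([w])$ when $w\neq0$. For a probe, (5) and concentration on the sphere give $|B^\top[w]|\le d^{-1/4}$ outside a negligible event. This settles that case.

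For a fit, we may assume that $\nabla f(0)\ne0$. We construct a chain of unit vectors with three properties:

1. It starts at a vector $v$ with $|B^\top v|=o(1)$, and it ends at $[w]$.
2. Consecutive vectors are at distance $o(1)$.
3. For each vector $v$ in the chain, $W+\mathbb Rv$ is the subspace of one of polynomially many records specified in advance.

By Proposition C.1, no value $\rho(v)$ along the chain lies in $[-c_0,c_0]$, outside negligible events. All these values then have the sign of $\rho$, which proves the claim.

**Two nondegeneracy bounds.** Let $g\in G^\perp$ be a unit vector determined by the record. For a small constant $\delta>0$, Lemma B.4 and the Gaussian small-ball bound give

$$\mathbb P_0(|M^\top g|\le\delta\sqrt d)\le(5\delta)^{d/2},\qquad\text{provided }\pi\sqrt{c_1}\le\delta.$$

On $\Omega$ we have $d\mathbb P/d\mathbb P_0\le e^{n(\mathcal I+1)}$. Choose $\delta$, and then $c_1$, small enough. Outside a negligible event,

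$$|M^\top g|\ge\delta\sqrt d. \tag{14}$$

Next, under $\mathbb P_0$, any rank-one coordinate of $M$ has conditional density at most $t+1$, given the record and the orthogonal coordinates. Indeed, this density is $p\phi$, where $\phi$ is the standard normal density and $p$ is a sum of squares of polynomials of degree at most $t$. The bound follows from Cauchy–Schwarz and Cramér's inequality $H_j^2\phi\le1$ for orthonormal Hermite polynomials.

Take a maximal square submatrix of $M$, in orthonormal bases of $W^\perp$ and $G^\perp$. Its least singular value is at least $d^{-1/2}$ times the least distance from a column to the span of the other columns. Given those other columns, such a distance is the absolute value of a rank-one coordinate. So the least nonzero singular value of $M$ is below $e^{-d^2}$ with null probability at most $d^3e^{-d^2}$. This event is negligible. Since $w$ lies in the row space of $M$ by (6), we may assume that

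$$|M[w]|\ge e^{-d^2}. \tag{15}$$

**First part of the chain: linear losses.** Append to the record an independent uniform unit vector $g_0\in G^\perp$. Join it to $g_d=[\nabla f(0)]$ by a great-circle arc, with equally spaced points $g_0,\dots,g_d$. The fit with loss $\langle g_j,u\rangle$ adds the direction $v_j=-[M^\top g_j]$. By (14), consecutive directions differ by $O(1/d)$.

Since $\|MB\|\le K\sqrt d$, concentration on the sphere gives $|(MB)^\top g_0|\le d^{1/4}$ outside a negligible event. Hence $|B^\top v_0|=o(1)$.

**Second part of the chain: opening a cone.** We have $f(Mw)<f(0)$, so convexity gives $\langle g_d,Mw\rangle<0$. Consider the $2n$ vectors $a=-g_d\pm d^{-1}\Pi_G^\perp\mathbf e_i$, where $\mathbf e_i$ are the coordinate vectors. By (15), one of them satisfies

$$\langle p,[w]\rangle\ge e^{-2d^2},\qquad p:=M^\top a. \tag{16}$$

By (14), $|[p]-v_d|=O(1/d)$ and $1\le|p|\le d$. In particular, $p$ is a descent direction at zero for $\mathcal R(w)=f(Mw)+\frac12|w|^2$.

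For $s>0$, let $w_s$ minimize $\mathcal R$ over the convex cone

$$\mathcal C_s=\{w\in W^\perp:\ \langle a,Mw\rangle\ge s|w|\}.$$

As $j\to\infty$, the vector $w_s$ is the limit of the fits with losses

$$f_j(w,u)=f(u)+j\Big(s\sqrt{|w|^2+j^{-2}}-\langle a,u\rangle\Big)_+^3 .$$

Indeed, the penalty tends to zero on $\mathcal C_s$, the minimizers are bounded, and all their limit points are feasible. Lemma B.3 therefore supplies a record whose subspace is $W+\mathbb Rw_s$ whenever $w_s\ne0$. We include these records for all $2n$ choices of $a$, and for the $O(d^3)$ grid values $s=e^{-2d^2}(1+1/d)^l\le d$, $l\geq0$.

Fix the vector $a$ of (16). For $s\le|p|$, the cone contains the descent direction $p$, so $w_s\ne0$. We claim that

$$\langle[w_s],[w_{s'}]\rangle\ge s/s'\qquad\text{for }0<s<s'\le|p|. \tag{17}$$

Assume that $w_s\ne w_{s'}$, as otherwise there is nothing to prove. Since $\mathcal R(w_s)\le\mathcal R(w_{s'})$ and $\mathcal R$ is strictly convex, the open segment between these points lies outside $\mathcal C_{s'}$. The function $\langle p,w\rangle-s'|w|$ therefore vanishes at $w_{s'}$, and its derivative there toward $w_s$ is nonpositive. This says that

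$$s'\langle[w_{s'}],w_s\rangle\ge\langle p,w_s\rangle\ge s|w_s|,$$

which is (17). Note that (17) involves no smoothness constant of $f$.

At the largest grid value $s\le|p|$, the constraint forces $|[w_s]-[p]|=O(d^{-1/2})$. By (17), neighboring grid values give directions within $O(d^{-1/2})$ of each other. At the smallest grid value, (16) gives $w_s=w$. This completes the chain. ∎

## E Proof of Theorem 2.1

### E.1 Overlaps

We build records that determine the history, using two steps per stage. At stage $t$, first probe $\Pi_W^\perp a_t$, so that $a_t\in W$.

Suppose that $\mathcal L_t$ is $C^2$, and set

$$f(u)=\min_{w_1\in W}\Big\{\mathcal L_t(\hat Xw_1+u)+\tfrac12|w_1-a_t|^2\Big\},\qquad u\in G^\perp.$$

This function is convex, and it is $C^2$ by the implicit function theorem. The fit with $f$ returns $w=\Pi_W^\perp\hat w_t$ and $u=Mw$. The minimizer $w_1$ at this $u$ is $\Pi_W\hat w_t$. The new record thus determines $\hat w_t\in W'$ and $X\hat w_t$. Proposition D.1 applies to both steps.

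For a general convex $\mathcal L_t$, mollify it. The smooth convex losses converge locally uniformly, so their minimizers converge to $\hat w_t$. Lemma B.3 gives a record that determines $\hat w_t\in W'$.

The bound of Proposition D.1 is uniform over the mollifications, and it passes to the limit. Indeed, $\mathbf 1_\Omega\,d\mathbb P/d\mathbb P_0$ is a bounded function of $(X,y,B)$, whose null law is fixed along the sequence. Approximating this function in $L^1$ by continuous ones shows that the weighted laws also converge weakly. The event $\{\rho<0<\rho'\}$ is open, so the portmanteau theorem applies.

Take $c=c_1/2$. Initially $\rho=-\lambda_{\min}(\bar R)<0$. By Propositions C.1 and D.1, the probability that $\rho$ ever becomes nonnegative is at most

$$\mathbb P(\Omega^c)+2T\big(e^{-c_0d}+e^{-d^{1/3}}\big)=o(1).$$

The final $W$ contains every $\hat w_t$. This proves (a).

### E.2 Test metrics

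Give the predictor the final record and $\Theta$, and work on the event $R\preceq\bar R$. Write $B=\Theta+U(I-R)^{1/2}$. By (5), $U$ is a conditionally uniform orthonormal frame in $W^\perp$.

Consider a fresh sample $(x,Y)$, with $Z=B^\top x$. The direction of $\Pi_W^\perp x$ is uniform and independent of $(Y,\Pi_Wx,|\Pi_W^\perp x|)$. Its squared length is $|U^\top x|^2+\chi^2$. The chi-square variable has $d-\dim W-k\ge d/2$ degrees of freedom and is independent of $(Y,\Pi_Wx,U^\top x)$. Since $\mathbb E|U^\top x|^2=O(1)$, omitting the first summand changes the joint law by $o(1)$ in total variation. Up to an error $o(1)$, the predictor therefore learns about $Y$ only through $\Pi_Wx$.

Given $(Y,Z)$, this vector has law $\mathcal N(\Theta Z,I_W-\Theta\Theta^\top)$. A sufficient statistic is

$$\Theta^\top(I_W-\Theta\Theta^\top)^{-1}\Pi_Wx\sim\mathcal N(SZ,S),\qquad S=R(I-R)^{-1}\preceq\bar S.$$

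By Lemma A.1, the conditional test error is at least $\mathcal E(\bar S)-o(1)$. The loss is bounded and $R\preceq\bar R$ with probability $1-o(1)$, so (b) follows. ∎

## F Proof of Theorem 3.1

**(a)** Put $r=S/(1+S)$ and $v=1-r$. Then $\omega=vh_S\sim\mathcal N(0,r)$, and $Z=\omega+\sqrt v\,\zeta$ with $\zeta$ an independent standard Gaussian. Since $Y$ is binary,

$$vJ(S)=\mathbb E\big[\mathbb E[\zeta\mid Y,\omega]^2\big]=\mathbb E\,\frac{\chi(\omega,v)^2}{1-\mathbb E[Y\mid\omega]^2},\qquad\chi(\omega,v)=\mathbb E[\zeta Y\mid\omega].$$

The function $\chi$ is smooth for $v>0$. It is even in $\omega$, because the link (3) is odd. Also,

$$\chi(0,1)=\sqrt{2/\pi}\,\big(2e^{-\log2}-1\big)=0.$$

On $\{|\omega|\le1\}$, with $v\ge1/2$, we thus have $\chi=O(\omega^2+r)$, and the denominator is bounded below. The fraction is always at most one, by Jensen's inequality. Hence $J(S)=O(S^2)$ as $S\to0$. For any $\alpha$, every sufficiently small $S>0$ is therefore a barrier.

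The law of $(Y,\sqrt SZ+N)$ is within $O(\sqrt S)$ of that of $(Y,N)$ in total variation, and the labels are balanced. So $\mathcal E(S)\to1/2$ as $S\to0$, and Theorem 2.1(b) gives the claim.

**(b)** Use $\mathcal L_t(u)=-u_t$, $\lambda_t=1$ and $a_t=0$, so that $\hat w_t=x_t$. The first $d$ samples almost surely form a basis. Their predictions $X\hat w_1,\dots,X\hat w_d$ then determine $X$. Output a classifier of the form (3) that agrees with all $n$ labels.

These classifiers are products of three affine threshold functions, so their VC dimension is $O(d)$. For such a class, every consistent classifier has error $O((d/n)\log(n/d))$ with probability $1-e^{-d}$ (Blumer et al., 1989). This gives the stated bound. ∎
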